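# A Short Proof of the Hardness of Bregman Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ackermann, Blömer, and Scholz showed that, under mild conditions on a Bregman divergence, it is NP-hard (a) to approximate the k-center problem within a factor below 3.32, (b) to approximate the k-diameter problem within a factor below 3.87, and (c) to solve the k-median problem exactly. Their proof imports two unrelated Euclidean constructions, due to Feder and Greene and to Vattani. We derive all three results from one explicit construction on the honeycomb lattice, starting from planar vertex cover. No hardness result for clustering is assumed. In particular, Vattani's construction and its analysis are replaced by the formula that expresses a variance through pairwise distances.

## 1 Introduction

A clustering problem asks for a division of a point set into $k$ groups of similar points. In many applications, dissimilarity is measured by a Bregman divergence, such as the squared Euclidean distance, the Kullback-Leibler divergence, or the Itakura-Saito divergence. Ackermann, Blömer, and Scholz [1] proved that three standard objectives are intractable for essentially every such divergence when $k$ is part of the input. This paper gives a simpler proof of their three theorems, with the same hypotheses and constants.

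### 1.1 The three clustering problems

Let $\mathrm D$ be a dissimilarity measure on $\mathbb X\subseteq\mathbb R^d$. An instance consists of an integer $k$ and a set $P\subseteq\mathbb X$ of $n$ points. The *k-center* and *k-median* problems ask for a set $C\subseteq\mathbb X$ of $k$ centers minimizing, respectively,

$$\max_{p\in P}\min_{c\in C}\mathrm D(p,c)\qquad\text{and}\qquad\sum_{p\in P}\min_{c\in C}\mathrm D(p,c).$$

The *k-diameter* problem asks for a partition of $P$ into $k$ non-empty parts minimizing the largest value of $\mathrm D(p,q)$ with $p,q$ in the same part.

### 1.2 Bregman divergences

Let $\mathbb X$ be convex, and let $\phi$ be strictly convex and differentiable on the relative interior $\mathrm{ri}(\mathbb X)$. Its *Bregman divergence* is

$$\mathrm D_\phi(p,q)=\phi(p)-\phi(q)-\nabla\phi(q)^\top(p-q).$$

Values on the relative boundary, where admitted, are limits from the interior and may be infinite.

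Following [1], $\mathrm D_\phi$ is *non-trivial* if $\mathbb X$ does not lie in a line, and *smooth* if $\phi$ is twice continuously differentiable. A smooth divergence is *computationally smooth* if the following holds at a point $z\in\mathrm{ri}(\mathbb X)$ where $A=\nabla^2\phi(z)$ is positive definite. For every sufficiently small $\epsilon>0$, one can compute in time $\mathrm{poly}(1/\epsilon)$ a $\delta>0$ such that

$$(1-\epsilon)A\preceq\nabla^2\phi(\xi)\preceq(1+\epsilon)A\qquad\text{for all }\xi\in\mathrm{ri}(\mathbb X)\text{ with }\|\xi-z\|\le\delta. \tag{1}$$

As in [1], the divergence is fixed, reductions may use constants such as $z$ and $A$, and evaluating $\mathrm D_\phi$ is an elementary operation. Rounding is discussed in Section 3.4.

### 1.3 Related work

Feder and Greene [7] proved that Euclidean k-center and k-diameter clustering in the plane are hard to approximate; see also Mentzer [11]. Planar k-means was shown to be NP-hard by Mahajan, Nimbhorkar, and Varadarajan [10] and by Vattani [15]. Chaudhuri and McGregor [6] transferred the k-center bound to the Kullback-Leibler divergence. The proof in [1] extends this transfer by means of the local similarity between Bregman divergences and Mahalanobis distances [2]. It takes its hard instances from [7] and [15], and it extracts a quantitative gap from the internal lemmas of [15].

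We use several earlier ideas.

- The reduction from planar vertex cover, with edges replaced by odd chains of points, is due to Feder and Greene, as are the approximation constants. Our k-center and k-diameter instances should be regarded as an explicit version of theirs.
- The effect of subdivision on vertex covers goes back to Poljak [12].
- Awasthi et al. [3] and Lee, Schmidt, and Wright [9] reduce triangle-free vertex cover to k-means in unbounded dimension. They use the fact that the cost of a partition into stars depends only on the number of stars. We use the same count in the plane.
- Our k-median instances encode clique partition in penny graphs, which Cerioli et al. [5] proved NP-hard.
- Shrinking an instance until the divergence is almost quadratic comes from [1, 6], and the centroid identity comes from Banerjee et al. [4].

Everything we need from these works is proved below.

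### 1.4 Our contribution

We give a common proof of the following theorems of [1]. In each, $\mathrm D_\phi$ is a non-trivial Bregman divergence, and polynomial time means polynomial in $n$ and $k$.

**Theorem 1.** *If $\mathrm D_\phi$ is smooth and its k-center problem has a polynomial-time $\alpha$-approximation for some $\alpha<3.32$, then $\mathcal P=\mathcal{NP}$.*

**Theorem 2.** *If $\mathrm D_\phi$ is smooth and its k-diameter problem has a polynomial-time $\alpha$-approximation for some $\alpha<3.87$, then $\mathcal P=\mathcal{NP}$.*

**Theorem 3.** *If $\mathrm D_\phi$ is computationally smooth and its k-median problem can be solved exactly in polynomial time, then $\mathcal P=\mathcal{NP}$.*

The main simplification is that the k-median problem needs no reduction of its own. All three theorems follow from one statement: in a no-instance, some cluster contains two distant points. Two further choices keep the proof short. On the honeycomb lattice, a bend is a junction with one arm missing, so there is only one local configuration to check. Also, the centroid identity handles centers anywhere in $\mathbb X$, so we need neither intermediate Mahalanobis problems nor a map that takes solutions back to the plane.

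We rely on two standard facts about graphs. Write $\tau(G)$ for the minimum size of a vertex cover of $G$.

- **(F1)** Given a planar graph $G$ of maximum degree at most 3 and an integer $K$, deciding whether $\tau(G)\le K$ is NP-complete [8].
- **(F2)** Given a planar graph of maximum degree at most 4, one can find in polynomial time a subdivision of it that is a subgraph of a square grid of polynomial size [13, 14].

### 1.5 Organization

Section 2 constructs and analyzes the planar point sets. Section 3 places them in $\mathbb X$ and proves the theorems. Section 4 contains closing remarks.

## 2 Hard k-clustering instances in the plane

Let $(G,K)$ be an instance of (F1). We may assume that $G$ has no isolated vertices and that $1\le K\le|E(G)|$.

### 2.1 Construction of the point set

Take the parameters $\rho,x,y,\lambda$ from the appropriate row of Table 1. The last column lists

$$\sigma=\Big(\tfrac32\rho+x\Big)^2+\Big(\tfrac{\sqrt3}2\rho+y\Big)^2 .$$

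| problem | $\rho$ | $x$ | $y$ | $\lambda$ | $\sigma$ |
|---|---|---|---|---|---|
| k-center | $1/2$ | $36/37$ | $6/37$ | $3.322$ | $3.3228\ldots$ |
| k-diameter | $1/\sqrt3$ | $\cos10^\circ$ | $\sin10^\circ$ | $3.879$ | $3.8793\ldots$ |
| k-median | $1/\sqrt3$ | $1$ | $0$ | $3$ | $3.7320\ldots$ |

*Table 1: Parameters of the construction.*

Every row satisfies

$$\lambda\le\sigma,\qquad\lambda\le4\min(x,0.99)^2<4,\qquad y\le\tfrac15,\qquad\rho+x>\sqrt2,\qquad\rho+2x>2. \tag{2}$$

**The drawing.** Draw $G$ in the square grid by (F2). Split each grid vertex into two adjacent halves, one taking the north and east edges and the other the south and west edges. This turns the square grid into the honeycomb lattice. Add the edge between two halves to the drawing only if both halves are used. Since degrees are at most 3, one of the two halves then carries a single old edge, so we have merely subdivided that edge.

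Hence a subdivision of $G$ is a subgraph of the honeycomb lattice. We call the vertices of this subgraph *corners* and its edges *segments*. Draw the lattice with regular hexagons of side length $100+2\rho+4x$.

**The chains.** At each end of each segment, use Cartesian coordinates with the corner as origin and the segment along the positive first axis. Place the points

$$a=(\rho,0),\qquad b^\pm=(\rho+x,\pm y),\qquad c=(\rho+2x,0).$$

If $y=0$, then $b^+=b^-$ is a single point. The points $c$ and $c'$ belonging to the two ends of a segment are at distance 100. Join them by a sequence of points in one of two ways:

- by 100 steps $(1,0)$, or
- by one step $(1,0)$, followed by 100 steps $(0.99,\pm\sqrt{1-0.99^2})$ with alternating signs.

All these steps have length 1, and all points lie within distance $1/5$ of the segment. The segment now carries a *chain* of 105 or 106 *sites*,

$$\{a\},\ \{b^+,b^-\},\ \{c\},\ \dots,\ \{c'\},\ \{b'^+,b'^-\},\ \{a'\},$$

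where the omitted sites are single points. Along each edge of $G$, use 105 sites on one segment and 106 on all others. Then every edge of $G$ receives an odd number of sites. Let $P$ be the set of all points placed, and let $n=|P|$. The construction takes polynomial time.

**The stars.** Subdivide each segment into a path with one edge for each site, in order, and call the resulting graph $H$. It is triangle-free, and it arises from $G$ by replacing each edge by a path of odd length. Put

$$k=K+\tfrac12\big(|E(H)|-|E(G)|\big),$$

so that $1\le k\le|E(H)|\le n$. The *star* of a vertex of $H$ is the union of the sites of its incident edges. Thus a star consists either of two consecutive sites of a chain or of the $a$-points around a corner.

### 2.2 Distances

**Lemma 4.** *In the k-center instance, each star lies in a disc of radius $1/2$. In the k-diameter instance, each star has diameter at most 1. In the k-median instance, distinct points of a star are at distance exactly 1.*

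*Proof.* Up to congruence, a star is a pair at distance 1, a subset of the vertices of an equilateral triangle with circumradius $\rho$ and side $\sqrt3\rho$, or the set $\{(0,0),(x,y),(x,-y)\}$. The claims are immediate for the first two types. For the third type, the k-center row has $(x-\frac12)^2+y^2=\frac14$, so the disc centered at $(\frac12,0)$ works. The other two rows have $x^2+y^2=1$, with $2y<1$ and $y=0$, respectively. □

Call two distinct points of $P$ *close* if their squared distance is less than $\lambda$. A *shortcut* is a pair consisting of a $b$-point and the $a$-point of another chain at the same corner, both lying strictly on the same side of the line through the $b$-point's segment. Each $b$-point belongs to at most one shortcut, and there are no shortcuts if $y=0$.

```
   a*
     \         b+
      v --- a       c --- o --- o ---  ...
     /         b-
   a**
```

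*Figure 1: One chain at a corner $v$. The pairs $\{b^+,a^*\}$ and $\{b^-,a^{**}\}$ are shortcuts. The corner itself is not in $P$.*

**Lemma 5.** *Every close pair lies in a star or is a shortcut.*

*Proof.* Let $p,q$ be close. Along a chain, each site advances by at least $\min(x,0.99)$ in the direction of the segment. So if $p,q$ belong to one chain, then by (2) their sites are equal or consecutive, and they lie in a star. Disjoint segments are more than 100 apart, so their chains contribute no close pair.

It remains to consider two chains that meet at a corner $v$, which we take as origin. Apart from the $a$-point at $v$, every point of either chain lies more than $\sqrt2$ along its segment and at most $1/5$ away from it. Hence, seen from $v$, all points of a chain are within $15^\circ$ of its segment. The segments meet at $120^\circ$, so

$$\|p-q\|^2\ge\|p\|^2+\|q\|^2.$$

By (2), the right side exceeds 4 unless both points are $a$- or $b$-points at $v$ and at most one is a $b$-point. Two $a$-points lie in the star of $v$. Otherwise we may write $p=(\rho+x,\pm y)$ and $q=(-\frac12\rho,\pm\frac{\sqrt3}2\rho)$. If this pair is not a shortcut, its squared distance is $\sigma\ge\lambda$. □

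### 2.3 Partitions and vertex covers

**Lemma 6.**

1. *If $\tau(G)\le K$, then $P$ has a partition into exactly $k$ non-empty parts, each contained in a star.*
2. *If $\tau(G)>K$, then every partition of $P$ into at most $k$ parts has a part containing points $p,q$ with $\|p-q\|^2\ge\lambda$.*

*Proof.* Replacing an edge $uv$ by a path $uu'v'v$ raises $\tau$ by exactly one. Indeed, an old cover containing $u$, say, extends by $v'$. Conversely, if a new cover contains both $u'$ and $v'$, replace them by $u$. If it contains only one of them, it also contains $u$ or $v$, and we delete the new vertex. Consequently, $\tau(G)\le K$ if and only if $\tau(H)\le k$.

For (1), the stars of a minimum vertex cover of $H$ cover $P$. Assign each point to one such star containing it, and split parts until there are exactly $k$.

For (2), suppose that $P$ is partitioned into at most $k$ parts in which all pairs are close. We select one vertex of $H$ per part and show that these vertices cover $H$, a contradiction.

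Call a part *regular* if it contains no shortcut, and *exceptional* otherwise. By Lemma 5, the edges of $H$ whose sites meet a regular part pairwise share a vertex. Since $H$ is triangle-free, they all share a vertex. Select it.

Now let a part contain a shortcut at the corner $v$, say $\{b^+,a^*\}$ in the notation of Figure 1. By Lemma 5, only $a^*,a,b^-,c$ can be close to $b^+$, and neither $b^-$ nor $c$ is close to $a^*$. So an exceptional part consists of a single $b$-point and some $a$-points at $v$. Select $v$ for such a part, with one exception: if both points of a site $\{b^+,b^-\}$ lie in exceptional parts, select $v$ for one of these two parts and an endpoint of that site's edge for the other. In either case, $v$ is selected.

Consider any edge of $H$. If its site meets a regular part, the edge is covered. Otherwise all points of its site lie in exceptional parts. If the site is an $a$-point, the edge is covered by its corner. If the site is a pair of $b$-points, the edge is covered by the exception. □

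## 3 Hardness for Bregman divergences

Let $B_R$ denote the closed disc of radius $R$ about the origin of $\mathbb R^2$.

### 3.1 An almost Euclidean disc

**Lemma 7.** *Let $\mathrm D_\phi$ be smooth and non-trivial, let $0<\epsilon<1$, and let $R$ be a positive integer. There are $t>0$ and an injective affine map $g$ with $g(B_R)\subseteq\mathrm{ri}(\mathbb X)$ such that*

$$(1-\epsilon)\,t^2\|p-q\|^2\le\mathrm D_\phi(g(p),g(q))\le(1+\epsilon)\,t^2\|p-q\|^2\qquad(p,q\in B_R). \tag{3}$$

*For fixed $\epsilon$, they can be computed in time polynomial in $R$. If $\mathrm D_\phi$ is computationally smooth, they can be computed in time polynomial in $R$ and $1/\epsilon$.*

*Proof.* By non-triviality, some injective affine map $h$ sends $B_1$ into $\mathrm{ri}(\mathbb X)$. Let $f=\phi\circ h$. By strict convexity and compactness, there is a $\mu>0$ for which

$$f(p)-f(0)-\nabla f(0)^\top p-\mu\|p\|^2$$

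is positive on the unit circle. This function vanishes at 0, so its minimum over $B_1$ is attained at an interior point. There we have $\nabla^2f\succeq2\mu I$. After an affine change of coordinates in $\mathbb R^2$, we may therefore assume that $h(0)\in\mathrm{ri}(\mathbb X)$ and $\nabla^2f(0)=2I$.

By continuity, there is an $r>0$ such that $h(B_r)\subseteq\mathrm{ri}(\mathbb X)$ and all eigenvalues of $\frac12\nabla^2f$ on $B_r$ lie in $[1-\epsilon,1+\epsilon]$. For $p,q\in B_r$, Taylor's theorem gives a $\xi\in B_r$ with

$$\mathrm D_\phi(h(p),h(q))=f(p)-f(q)-\nabla f(q)^\top(p-q)=\tfrac12(p-q)^\top\nabla^2f(\xi)(p-q).$$

Hence $t=r/R$ and $g(p)=h(tp)$ satisfy (3). For fixed $\epsilon$, both $h$ and $r$ are constants.

In the computationally smooth case, take $h(p)=z+Mp$, where $M$ is a fixed $d\times2$ matrix with columns parallel to the affine hull of $\mathbb X$ and $M^\top AM=2I$. Compute $\delta$ as in (1), and cap it by a constant smaller than the distance from $z$ to the relative boundary. Then $r=\delta/\|M\|$ works. □

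### 3.2 Arbitrary centers

Centers need not lie in $g(B_R)$, or even in its plane. The next lemma shows that they gain nothing by leaving it. For a non-empty finite set $S\subseteq\mathbb R^2$ with centroid $m$, let

$$V(S)=\sum_{p\in S}\|p-m\|^2=\frac1{|S|}\sum_{\{p,q\}\subseteq S}\|p-q\|^2. \tag{4}$$

The second sum is over unordered pairs, and the equality follows by expanding the squares.

**Lemma 8.** *Let $g,t$ be as in Lemma 7 and let $S\subseteq B_R$ be finite and non-empty. Then*

$$(1-\epsilon)\,t^2\,V(S)\le\min_{c\in\mathbb X}\sum_{p\in S}\mathrm D_\phi(g(p),c)\le(1+\epsilon)\,t^2\,V(S).$$

*Proof.* The centroid of $g(S)$ is $g(m)$. So for $c\in\mathrm{ri}(\mathbb X)$, the definition of $\mathrm D_\phi$ gives

$$\sum_{p\in S}\mathrm D_\phi(g(p),c)-\sum_{p\in S}\mathrm D_\phi(g(p),g(m))=|S|\,\mathrm D_\phi(g(m),c)\ge0.$$

The left side stays non-negative in the limit at boundary points. Thus $c=g(m)$ attains the minimum. Now apply (3) with $q=m$. □

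### 3.3 Proofs of the three theorems

Build $P$ and $k$ from $(G,K)$, using the appropriate row of Table 1. Choose a polynomially bounded integer $R\ge1+\max_{p\in P}\|p\|$, and apply Lemma 7 with the $\epsilon$ specified below. The Bregman instance is $(g(P),k)$. Write $\mathrm{opt}$ for its optimal value divided by $t^2$. By (F1), it suffices to show that the assumed algorithm distinguishes $\tau(G)\le K$ from $\tau(G)>K$.

*Proof of Theorem 1.* Let $\epsilon=10^{-4}$. If $\tau(G)\le K$, then by Lemmas 4 and 6, $P$ is covered by $k$ discs of radius $1/2$ with centers in $B_R$. Using the images of these centers, (3) gives $\mathrm{opt}\le(1+\epsilon)/4$.

If $\tau(G)>K$, take any $k$ centers in $\mathbb X$ and assign each point to its closest center. By Lemma 6, two points $g(p),g(q)$ with $\|p-q\|^2\ge\lambda$ share a center. Since $V(\{p,q\})\ge\lambda/2$, Lemma 8 shows that one of them has divergence at least $(1-\epsilon)t^2\lambda/4$ to that center. Hence $\mathrm{opt}\ge(1-\epsilon)\lambda/4$.

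The ratio of the two bounds is $3.322\,(1-\epsilon)/(1+\epsilon)>3.32$. □

*Proof of Theorem 2.* Let $\epsilon=10^{-4}$. By Lemmas 4 and 6 and by (3), we have $\mathrm{opt}\le1+\epsilon$ if $\tau(G)\le K$, and $\mathrm{opt}\ge(1-\epsilon)\lambda$ otherwise. The ratio is $3.879\,(1-\epsilon)/(1+\epsilon)>3.87$. □

*Proof of Theorem 3.* Let $\epsilon=1/n^2$. By computational smoothness, the reduction still takes polynomial time. There are no shortcuts, so by Lemmas 4 and 5, every squared distance between distinct points of $P$ is either 1 or at least 3. Hence (4) gives

$$V(S)\ge\frac{|S|-1}2\qquad\text{for all non-empty }S\subseteq P.$$

Equality holds if $S$ lies in a star. If $S$ contains a pair at squared distance at least 3, then $V(S)$ exceeds the bound by at least $2/|S|\ge2/n$.

Put $W=(n-k)/2$. Summing over the parts of a partition and using Lemmas 6 and 8, we obtain

$$\mathrm{opt}\le(1+\epsilon)W\quad\text{if }\tau(G)\le K,\qquad\mathrm{opt}\ge(1-\epsilon)\Big(W+\frac2n\Big)\quad\text{otherwise}.$$

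The second bound exceeds the first, because $\epsilon\,(2W+2/n)<\epsilon n=1/n$. □

### 3.4 Finite precision

Exact real coordinates are only a convenience. Suppose that inputs must be rational, and that the affine hull of $\mathbb X$ is a rational subspace. Section 3.3 uses only the radius of the covering discs and the pairwise distances in $P$, all of which exceed $0.3$. Its three gaps persist with $2\epsilon$ in place of $\epsilon$. We may therefore round $P$ to within a small constant multiple of $\epsilon$.

In Theorems 1 and 2, $\epsilon$ is constant. By continuity of the Hessian, one fixed rational approximation of $h$ within the affine hull then serves all inputs. In Theorem 3, we shrink $r$ by a constant factor. It then suffices to know the constant $z$ to within $\delta/2$ and the constant $M$ to $O(\log n)$ bits.

## 4 Discussion

The three theorems rest on the same dichotomy, Lemma 6. One distant pair inside a cluster raises a maximum by a constant factor, which gives Theorems 1 and 2. It raises a sum only by a factor of $1+1/\mathrm{poly}(n)$, which gives Theorem 3. This smaller gap is the only reason computational smoothness is needed. Taking $\phi(p)=\|p\|^2$, the argument also gives a short proof that planar k-means is NP-hard for distinct, unweighted points. We have not improved the approximation constants of Feder and Greene.

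## References

[1] M. R. Ackermann, J. Blömer, and C. Scholz. Hardness and non-approximability of Bregman clustering problems. *Electronic Colloquium on Computational Complexity*, Report No. 15, 2011.

[2] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and non-metric distance measures. *ACM Transactions on Algorithms*, 6(4):59:1–26, 2010.

[3] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean k-means. In *Proceedings of SoCG '15*, 2015. arXiv:1502.03316.

[4] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

[5] M. R. Cerioli, L. Faria, T. O. Ferreira, and F. Protti. A note on maximum independent sets and minimum clique partitions in unit disk graphs and penny graphs: complexity and approximation. *RAIRO Theoretical Informatics and Applications*, 45(3):331–346, 2011.

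[6] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. In *Proceedings of COLT '08*, pages 391–402, 2008.

[7] T. Feder and D. H. Greene. Optimal algorithms for approximate clustering. In *Proceedings of STOC '88*, pages 434–444, 1988.

[8] M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32(4):826–834, 1977.

[9] E. Lee, M. Schmidt, and J. Wright. Improved and simplified inapproximability for k-means. *Information Processing Letters*, 120:40–43, 2017. arXiv:1509.00916.

[10] M. Mahajan, P. Nimbhorkar, and K. Varadarajan. The planar k-means problem is NP-hard. *Theoretical Computer Science*, 442:13–21, 2012.

[11] S. G. Mentzer. Lower bounds on metric k-center problems. Manuscript, 1988.

[12] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15:307–309, 1974.

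[13] R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*, 36(9):1230–1234, 1989.

[14] L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, C-30(2):135–140, 1981.

[15] A. Vattani. The hardness of k-means clustering in the plane. Manuscript, 2010.
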